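# Ancestral Ascent and Convergence of Crossover Selection on Arbitrary Fitness Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

In their bandit theory of directed evolution, Yuan et al. model recombination by a simple rule: cross two random sequences, and keep the child if its utility is at least the average of its parents' utilities. Their analysis concerns linear utilities. We ask what this rule optimizes when the $d$ motifs of a sequence interact arbitrarily. The mean utility of the population can fall, even in the linear case. We show that, in the large-population limit, the mean rises strictly once individuals are weighted by their share in the ancestry of the distant future. For every utility with distinct values, almost every initial library converges to a single sequence. The attractors are exactly the sequences that cannot be improved by changing at most $1+\lfloor\log_2(1/\tau)\rfloor$ motifs, where $\tau$ is the probability of accepting a tie. Under the original rule, the worst-case population size needed to climb a single-peaked landscape is a tower of twos of height $2^{\Theta(d)}$.

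## 1 Introduction

Directed evolution (DE) improves a protein by repeatedly diversifying and screening a library of sequences. A central difficulty is epistasis: the effect of one motif depends on the others, so recombination can destroy good combinations as well as create them.

Yuan et al. [1] give a regret analysis of DE guided by Thompson sampling. Their optimization step, `Crossover_Selection`, keeps a child only if it reaches the average utility of its parents. This rule makes sense for any utility. Since no accepted child falls below its parents' average, the rule looks like an ascent method on every landscape.

That impression is wrong. Different pairs of parents pass the test at different rates, so the rule also selects for compatibility with the rest of the population. Section 6 gives a two-motif linear example in which the mean falls, and a nonlinear example in which it loses almost its whole range in one generation.

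This paper determines what crossover selection does instead, with no restriction on the order or strength of epistasis.

- **It ascends the utility of ancestors.** We construct a continuous strict Lyapunov function for the dynamics (Theorem 1).
- **It performs local search, with a radius set by tie-breaking.** Almost every library converges to a local optimum. Accepting all ties gives radius one, and breaking them by a fair coin gives radius two (Theorem 2).
- **It can need a non-elementary population.** On one single-peaked landscape, $M$ individuals advance at most $\log^*M+1$ steps along an exponentially long ridge. A tower of exponential height always suffices for the mutant library we consider (Theorem 3).

## 2 Related work

**Evolutionary bandits and algorithms.** The closest result is the ascent theorem for linear utilities in [1, Section 5.1]. Qiu et al. [2] treat Gaussian process utilities, but they assume local concavity and that each search step matches the best point in a neighborhood. Comparing a child with its own parents is known as offspring selection [3]. We use the infinite-population formalism of Vose [4], and our hard landscape is a long path in the sense of Horn, Goldberg and Deb [5].

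**Selection with recombination.** Nagylaki, Hofbauer and Brunovský [6] prove convergence under weak selection or weak epistasis. Mehta, Panageas and Piliouras [7] prove that almost every population converges to one genotype, in a two-gene weak-selection model on product distributions. Classical diploid models with stronger interactions can cycle [8]. For the rule studied here, we obtain convergence with any number of sites, arbitrary epistasis and arbitrary correlations between sites. Our search radius is an instance of the classical principle that recombination can stop a rare, fitter combination from invading [9].

Weighting by ancestry goes back to Fisher's reproductive value; see [10]. In linear mutation–selection models, the ancestral distribution is a derivative of the growth rate [11]. We adapt this idea to quadratic dynamics, replacing the growth rate by the escape-rate function of complex dynamics [12].

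**Remark.** We study the crossover module without mutation, and do not claim a regret bound for the full algorithm of [1]. Corollary 1 covers selection guided by a learned model.

## 3 Population model for directed evolution

### 3.1 Process overview

Sequences are elements of $\mathcal X=\{0,1\}^d$, and $n=2^d$. Let $\Delta$ be the simplex of distributions on $\mathcal X$, and let $\Delta^\circ$ be the set of those with full support.

The initial population $S_0$ consists of $M$ independent draws from a *library* $p\in\Delta$. Module 1 below turns $S_t$ into $S_{t+1}$. Populations are multisets, and $\hat p_t$ is the empirical distribution of $S_t$.

### 3.2 Utility model and recombination operator

We write $|\cdot|$ for the $\ell_1$ norm, so $|x-y|$ is the Hamming distance.

**Assumption 1 (Distinct Utilities).** The utility $f:\mathcal X\to\mathbb R$ is injective.

This holds almost surely under the Gaussian prior of [1], and under any prior with a density on $\mathbb R^{\mathcal X}$. We assume it throughout. Write $x\prec y$ if $f(x)<f(y)$, and let $F(q)=\langle q,f\rangle$ be the mean utility under $q$.

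**Definition 1 (Recombination Operator).** $\mathtt{Rcb}(x,y)$ is uniform on the subcube $[x,y]$ of sequences $z$ with $z_i\in\{x_i,y_i\}$ for all $i$.

**Definition 2 (Local Optimum).** A sequence $x$ is a *$k$-local optimum* if no $y\succ x$ satisfies $|x-y|\le k$. The utility is *single-peaked* if it has only one $1$-local optimum.

## 4 Crossover selection

### 4.1 The module

> **Module 1:** `Crossover_Selection`$(f,S)$ with tie probability $\tau\in(0,1]$
>
> Repeat until $|S|$ children have been accepted, and output these children.
> 1. Draw parents $x,y$ independently and uniformly from $S$, and draw $z=\mathtt{Rcb}(x,y)$.
> 2. Accept $z$ if $2f(z)>f(x)+f(y)$. If equality holds, accept it with probability $\tau$.

The module of [1] is the case $\tau=1$. Ties matter even for generic $f$, because identical parents always produce one. From now on,
$$k=1+\lfloor\log_2(1/\tau)\rfloor .$$

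### 4.2 The induced dynamics

Let $\tau B(z\mid x,y)$ be the probability that parents $x,y$ produce $z$ and that $z$ is accepted. For nonnegative vectors $w$ and for $q\in\Delta$, define
$$Q(w)(z)=\sum_{x,y}B(z\mid x,y)w(x)w(y),\qquad \Phi(q)=\frac{Q(q)}{|Q(q)|}.$$
Given $S_t$, the population $S_{t+1}$ is exactly an independent sample of size $M$ from $\Phi(\hat p_t)$. The large-population trajectory is $p_t=\Phi^t(p)$. Its acceptance rate in generation $t$ is $\rho_t=\tau|Q(p_t)|$.

The kernel $B$ is symmetric in the parents and has three properties.

- **(P1)** $B(z\mid x,x)=\mathbf 1\{z=x\}$.
- **(P2)** If $x\prec y$ and $B(z\mid x,y)>0$, then $z\succ x$.
- **(P3)** If $x\prec y$, then $2B(y\mid x,y)=2^{1-|x-y|}/\tau$. This is at least $1$ exactly when $|x-y|\le k$.

By (P1) and $\sum_zB(z\mid x,y)\le1/\tau$,
$$Q(w)(z)\ge w(z)^2,\qquad |w|^2/n\le|Q(w)|\le|w|^2/\tau. \tag{1}$$
In particular, $\Phi$ preserves $\Delta^\circ$.

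Write $q(\prec x)$ for the mass of sequences worse than $x$. The *floor* $X(p)$ is the fittest $x$ for which $p_t(\prec x)\to0$.

## 5 Main results

### 5.1 Crossover selection ascends the utility of ancestors

For $q\in\Delta^\circ$, a random parent of an accepted child $z$ has law
$$K_q(z,u)=\frac{\sum_vB(z\mid u,v)q(u)q(v)}{Q(q)(z)}.$$
Put $K_t=K_{p_t}$. A random line of ancestry from generation $T$ back to generation $0$ ends at a sequence with law
$$\pi^T(p)=p_TK_{T-1}\cdots K_0 .$$

**Theorem 1 (Ancestral Ascent).** *For every $p\in\Delta^\circ$, the following hold.*

*(a) The limit $\pi(p)=\lim_T\pi^T(p)$ exists, and $\pi$ is continuous on $\Delta^\circ$.*

*(b) The function $L(p)=\langle\pi(p),f\rangle$ satisfies*
$$L(\Phi(p))>L(p),\qquad L(p_t)\to f(X(p)).$$

*(c) For every $T$,*
$$F(p_T)\ge\langle\pi^T(p),f\rangle,\qquad \mathrm{KL}(\pi^T(p)\,\|\,p)\le\sum_{t<T}2^{-t-1}\log(1/\rho_t).$$

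**Proof sketch.** The acceptance rule gives $K_qf\le f$, so expected utility decreases backwards along a line of ancestry. The work lies in showing that distant generations agree about their ancestors. We show that their lines of ancestry all pass through $X(p)$ with probability tending to one. Continuity follows by identifying $\pi$ as the gradient of a convex function. See Appendix B. ∎

**Remark on the population mean.** If $f$ is linear and $\tau=1/2$, every pair of parents passes with probability $1/2$. Then $\pi(p)=p$ and $L=F$, so $L$ extends the quantity studied in [1].

In general, part (c) shows that a large decline requires many rejections. Suppose $f$ is sub-Gaussian under $p$ with variance proxy $s^2$, and $\rho_t\ge\rho$ for all $t$. The Gibbs variational inequality gives
$$F(p_T)\ge F(p)-s\sqrt{2\log(1/\rho)}\qquad\text{for all }T.$$
This bound depends on neither the dimension nor the number of generations.

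### 5.2 Convergence and population size

**Theorem 2 (Convergence to Local Optima).**

*(a) For every $p\in\Delta^\circ$, the floor $x=X(p)$ is a $k$-local optimum and $\inf_tp_t(x)>0$. Moreover, $p_t(\prec x)\le Ce^{-c2^t}$.*

*(b) We have $p_t\to\delta_{X(p)}$ for all $p\in\Delta^\circ$ outside a relatively closed set of Lebesgue measure zero. This set is empty if and only if $f$ has just one $k$-local optimum. Every $k$-local optimum attracts a nonempty open set of libraries.*

*(c) If $p\in\Delta^\circ$ and $p_t\to\delta_x$, then for all $t$ and $M$,*
$$\mathbb E[1-\hat p_t(x)]\le C(e^{-ct}+e^{-cM}).$$

*The constants $C,c>0$ depend only on $f$, $\tau$ and $p$.*

The conclusion persists when selection uses changing estimates of $f$, such as samples from a consistent posterior.

**Corollary 1 (Learned Guides).** *Suppose $2f(z)\ne f(x)+f(y)$ whenever $x\ne y$ and $z\in[x,y]$. Almost every library has the following property. For every sequence of injective guides $\tilde f_t\to f$, however chosen, the large-population trajectory that uses $\tilde f_t$ in generation $t$ converges to a $k$-local optimum of $f$.*

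By Theorem 2, a sufficiently large population climbs every single-peaked landscape. To say how large, let $\mathrm{tow}(0)=1$, $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, and $\log^*M=\min\{j:\mathrm{tow}(j)\ge M\}$.

**Theorem 3 (Population Size).** *Let $\tau=1$.*

*(a) There are absolute constants $\alpha,M_0>0$ such that, for every even $d$, some single-peaked $f$ with maximum $2^{d/2+1}-1$ has the following property. If $p(\mathbf 0)\ge1-\alpha$ and $M\ge M_0$, then with probability at least $1-1/M$,*
$$\max_{x\in S_t}f(x)\le\log^*M+2\qquad\text{for all }t\ge M .$$

*(b) Let $f$ be single-peaked, let $p\in\Delta^\circ$, and put $h=\log^*(2n/\min_xp(x))$. If $M\ge\mathrm{tow}(3n+h)$, then with probability at least $0.99$ the population eventually consists only of the maximizer.*

**Remark on population size.** Consider the library obtained by flipping each site of $\mathbf 0$ independently with probability $\alpha/d$. Both parts apply, with $h=\log^*d+O(1)$. The worst-case population size is therefore a tower of height $2^{\Theta(d)}$. In particular, the failure in (a) occurs even when $S_0$ contains many copies of the optimum.

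### 5.3 Proof sketch

**Step 1: Elimination from below.** By (P2), low-utility sequences have few sources. Once they are all rare enough, they vanish doubly exponentially fast.

**Step 2: The floor is a local optimum.** Relative to the floor, the frequency $r$ of a fitter sequence within distance $k$ grows at least as fast as $r\mapsto r+r^2$, up to summable errors. It would therefore displace the floor.

**Step 3: Coexistence is exceptional.** If other sequences persist alongside the floor, then any increase of the floor's frequency at a late time makes it take over. So the exceptional late states meet each line of a parallel family at most once.

**Step 4: The tower.** When $\tau=1$, a fitter neighbor of frequency $\epsilon$ needs order $1/\epsilon$ generations to take over. Meanwhile the next sequence on the ridge decays geometrically. Each step along the ridge thus replaces $\epsilon$ by $e^{-c/\epsilon}$. ∎

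## 6 Examples

### 6.1 The mean can fall for a linear utility

Let $\tau=1$ and $f(x)=2x_1+x_2$. Let $S$ contain nine copies of $00$ and one of $11$, so its mean utility is $0.3$. The masses of $00$, $10$ and $11$ under $Q$ are $0.81$, $0.045$ and $0.055$. The expected mean after one generation is
$$\frac{2(0.045)+3(0.055)}{0.91}=\frac{51}{182}<0.3 .$$

Thus the ascent theorem of [1] fails for the module as printed. Its proof treats the parents of an accepted child as uniformly distributed, whereas identical parents pass twice as often as distinct ones here. Taking $\tau=1/2$ repairs that proof. So does retaining the same parents after a rejection, which is a different procedure from Module 1.

### 6.2 With epistasis, no tie probability restores ascent of the mean

Fix $\tau$ and $\epsilon\in(0,1/4)$. Divide the sites into $N$ blocks of length $D$, with indicator vectors $y_1,\dots,y_N$. Give these vectors distinct utilities in $(1-\epsilon,1]$. Set $f(\mathbf 0)=\epsilon$, and give all other sequences distinct utilities in $[0,\epsilon)$.

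Let $p(\mathbf 0)=\epsilon$ and $p(y_i)=(1-\epsilon)/N$, so that $F(p)\ge1-2\epsilon$. Only these $N+1$ sequences can be accepted. We have $Q(p)(\mathbf 0)\ge\epsilon^2$, while the remaining mass of $Q(p)$ is at most $1/N+N2^{-D}/\tau$. Taking $N$ large and then $D$ large gives $F(\Phi(p))\le2\epsilon$.

## A Proof of Theorem 2

### A.1 Notations

List the sequences as $z_1\prec\dots\prec z_n$. Put $c_j(q)=\sum_{i\le j}q(z_i)$, with $c_0=0$, and let $\kappa=2n/\tau$.

The *ratio coordinates at $x$* are $r=(q(y)/q(x))_{y\ne x}$. By (P1), the map $\Phi$ becomes
$$r'=\frac{Jr+H(r)}{1+\eta(r)}, \tag{2}$$
where
$$J_{zy}=2B(z\mid x,y),\qquad H(r)(z)=\sum_{u,v\ne x}B(z\mid u,v)r(u)r(v),\qquad \eta(r)=\frac{Q(q)(x)}{q(x)^2}-1 .$$
The function $\eta$ is a polynomial of degree at most two with nonnegative coefficients. By (P1) and (P2), any pair other than $(x,x)$ that produces $x$ has a member worse than $x$. Hence
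$$\eta(r)\le\frac{2q(\prec x)}{\tau q(x)^2}. \tag{3}$$

Every element of $[x,y]$ other than $y$ is closer to $x$ than $y$ is. So $J$ is triangular when sequences are sorted by distance from $x$. By (P2) and (P3), its spectral radius is below $1$ exactly when $x$ is a $k$-local optimum.

If $x$ is not a $k$-local optimum, some $y$ satisfies $r'(y)\ge r(y)(1+r(y))/(1+\eta(r))$. Consider $i$ steps that start from $r(y)\ge\varrho$, along which the factors $1+\eta$ have product at most $P$. Then $r(y)\ge\varrho/P$ throughout, and at the end
$$r(y)\ge(\varrho/P)(1+\varrho/P)^i\ge i\varrho^2/P^2. \tag{4}$$

### A.2 Elimination from below

Define $\Gamma_0=0$ and $\Gamma_j(q)=2\kappa\max_{1\le i\le j}c_i(q)^{2^{i-j}}$. Then
$$2\kappa c_j\le\Gamma_j\le\max\left\{\sqrt{2\kappa\Gamma_{j-1}},\ \Gamma_{j-1}+2\kappa q(z_j)\right\}. \tag{5}$$

**Lemma 1.** *For all $q\in\Delta$ and $j\le n$, we have $\Gamma_j(\Phi(q))\le\Gamma_j(q)^2$.*

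*Proof.* An accepted child no fitter than $z_i$ either has parents $(z_i,z_i)$ or has a parent worse than $z_i$. By (1),
$$c_i(\Phi(q))\le\kappa\left(c_i(q)^2+c_{i-1}(q)\right). \tag{6}$$
Put $g=\Gamma_j(q)/(2\kappa)$. For $i\le j$, both terms in parentheses are at most $g^{2^{j-i+1}}$. Hence $c_i(\Phi(q))^{2^{i-j}}\le2\kappa g^2$. ∎

*Proof of part (a).* Write $x=X(p)=z_{j+1}$. Since $c_j(p_t)\to0$, also $\Gamma_j(p_t)\to0$, and Lemma 1 gives the doubly exponential bound.

If $\liminf_t p_t(x)=0$, then (5) gives $\Gamma_{j+1}(p_t)<1$ at some time. Lemma 1 then forces $c_{j+1}(p_t)\to0$. This contradicts the definition of the floor, or the identity $c_n=1$. Since each $p_t$ has full support, $\inf_tp_t(x)>0$.

So the ratio coordinates $r_t$ at $x$ are bounded. By (3), $\eta_t=\eta(r_t)$ decays doubly exponentially. If $x$ were not a $k$-local optimum, (4) would make $r_t$ unbounded. ∎

### A.3 Local stability

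**Lemma 2.** *Let $x$ be a $k$-local optimum. There are weights $\omega_y\ge1$ and constants $v_0>0$ and $\gamma<1$ such that $V(q)=\sum_{y\ne x}\omega_yq(y)$ satisfies*
$$V(\Phi(q))\le\gamma V(q)\qquad\text{whenever }V(q)\le v_0 .$$

*Proof.* Choose $\gamma_0<1$ larger than the spectral radius of $J$, and put $\omega^\top=\sum_{i\ge0}\gamma_0^{-i}\mathbf 1^\top J^i$. Then $\omega^\top J\le\gamma_0\omega^\top$. For $V=V(q)<1$, it follows that
$$V(\Phi(q))\le\frac{\gamma_0V+CV^2}{(1-V)^2}.$$
Take $\gamma\in(\gamma_0,1)$ and $v_0$ small. ∎

Thus the basin $\mathcal B_x=\{p\in\Delta^\circ:p_t\to\delta_x\}$ is nonempty and open.

### A.4 The exceptional set

Fix a $k$-local optimum $x$ and use ratio coordinates at $x$. Inequalities between vectors are coordinatewise.

**Lemma 3.** *Let $p\in\Delta^\circ$ satisfy $X(p)=x$ and $\sum_{t\ge0}2^{t+1}\eta_t\le1/2$. For every $\delta>0$, the trajectory $\tilde r_t$ started from $\tilde r_0=e^{-\delta}r_0$ tends to $0$.*

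*Proof.* We first show that the perturbation persists. Let $w=(1,r_0)$ and $\tilde w=(1,\tilde r_0)$, where the first entry belongs to $x$. Since $Q$ is monotone and homogeneous of degree two,
$$e^{-2^t\delta}Q^t(w)\le Q^t(\tilde w)\le Q^t(w).$$
Hence $\tilde r_t\ge e^{-2^t\delta}r_t$, and so $\eta(\tilde r_t)\ge(1-2^{t+1}\delta)\eta_t$. It follows that
$$\frac{1+\eta_t}{1+\eta(\tilde r_t)}\le1+2^{t+1}\delta\eta_t .$$
If $\tilde r_t\le\lambda r_t$ with $\lambda\le1$, then (2) gives $\tilde r_{t+1}\le\lambda\exp(2^{t+1}\delta\eta_t)\,r_{t+1}$. By induction,
$$\tilde r_t\le e^{-\delta/2}r_t\qquad\text{for all }t. \tag{7}$$

We now amplify this gap. Suppose $\tilde r_t\le\lambda r_t+o(1)$. Since $r_t$ is bounded and $\eta_t\to0$,
$$\tilde r_{t+1}\le J\tilde r_t+\lambda^2H(r_t)+o(1),\qquad r_{t+1}=Jr_t+H(r_t)+o(1).$$
So $u_t=\tilde r_t-\lambda^2r_t$ satisfies $u_{t+1}\le Ju_t+o(1)$. The matrix $J$ is nonnegative with spectral radius below $1$, so the positive part of $u_t$ tends to zero. That is,
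$$\tilde r_t\le\lambda^2r_t+o(1).$$
Starting from (7) and repeating makes $\lambda$ arbitrarily small. Therefore $\tilde r_t\to0$. ∎

**Lemma 4.** *Preimages of null sets under $\Phi:\Delta^\circ\to\Delta^\circ$ are null.*

*Proof.* In ratio coordinates at the worst sequence $z_1$, we have $\eta=0$. So $\Phi$ is the polynomial map $r\mapsto Jr+H(r)$. Here $J$ is triangular with positive diagonal, by (P3). The Jacobian determinant is thus a polynomial that is nonzero at $0$, and its zero set is null. The complement is covered by countably many open sets on which $\Phi$ is a diffeomorphism. ∎

*Proof of part (b).* Let $\mathcal W_x$ be the Borel set of libraries outside $\mathcal B_x$ that satisfy the hypotheses of Lemma 3. In the coordinates $\log r$, that lemma shows that each line parallel to $\mathbf 1$ meets $\mathcal W_x$ at most once. By Fubini's theorem, $\mathcal W_x$ is null.

Suppose $X(p)=x$ and $p\notin\mathcal B_x$. Doubly exponential decay gives $\sum_t2^{t+1}\eta_{s+t}\to0$ as $s\to\infty$, so $p_s\in\mathcal W_x$ for some $s$. The exceptional set is therefore contained in $\bigcup_{x,s}\Phi^{-s}(\mathcal W_x)$, which is null by Lemma 4. It is relatively closed because the basins are open.

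If there is only one $k$-local optimum, it is the global maximizer, and part (a) gives convergence for every $p\in\Delta^\circ$. If there are several, their disjoint nonempty open basins cannot cover the connected set $\Delta^\circ$. ∎

### A.5 Finite populations and learned guides

*Proof of part (c).* By part (a), Lemma 2 applies to $x$. Choose $t_0$ with $V(p_{t_0})\le v_0/2$. Continuity of $\Phi$ and Hoeffding's inequality, applied to the first $t_0+1$ samples, give
$$\mathbb P(V(\hat p_{t_0})>v_0)\le Ce^{-cM}.$$
The function $V$ is linear. From any state with $V\le v_0$, its expectation contracts by the factor $\gamma$, and the next state has $V>v_0$ with probability at most $e^{-cM}$. Hence
$$\mathbb E[1-\hat p_t(x)]\le C\gamma^t+C(1+t)e^{-cM}.$$
This proves the claim for $t\le M$, after adjusting the constants. Since $\delta_x$ is absorbing, for $t>M$ the left side is at most
$$\mathbb P(\hat p_M\ne\delta_x)\le M\,\mathbb E[1-\hat p_M(x)],$$
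which is exponentially small in $M$. ∎

*Proof of Corollary 1.* The map induced by a guide $g$ depends only on the signs of $2g(z)-g(x)-g(y)$ for $z\in[x,y]$. So there are finitely many such maps, and the one induced by $\tilde f_t$ eventually equals $\Phi$. Remove the preimages of the exceptional set under all finite compositions of maps induced by injective guides. By Lemma 4, this removes a countable union of null sets. Theorem 2(b) applies to every remaining trajectory once its map has stabilized. ∎

## B Proof of Theorem 1

Let $x=X(p)$. Let $Y_T,\dots,Y_0$ be the backward Markov chain that moves from time $t+1$ to time $t$ by $K_t$. Constants may depend on $f$, $\tau$ and $p$.

### B.1 Existence of the limit

For $z\succeq x$, inequality (1) and Theorem 2(a) give
$$p_{t+1}(z)\ge\tau B(z\mid x,z)p_t(x)p_t(z)\ge c\,p_t(z) \tag{8}$$
for some $c\in(0,1)$. So these frequencies decay at most exponentially. We also have
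$$K_t(z,\{u:u\prec x\})\le\frac{p_t(\prec x)}{\tau p_t(z)^2},\qquad 1-K_t(x,x)\le\eta_t .$$
By doubly exponential decay, both right sides are at most some summable sequence $\xi_t$, uniformly over $z\succeq x$.

The product $\Pi_t=\prod_{z\succ x}p_t(z)$ is positive and at most $1$. Hence $\Pi_{t+1}\le2\Pi_t$ at infinitely many times, which we call *good*. At a good time, (8) gives $p_{t+1}(z)\le2c^{-n}p_t(z)$ for every $z\succ x$. Consequently
$$K_t(z,x)\ge\frac{\tau B(z\mid x,z)p_t(x)p_t(z)}{p_{t+1}(z)}\ge c'>0 .$$

Start the chain at $Y_T=z\succeq x$. If $Y_s\ne x$, then the chain has jumped below $x$, or has left $x$, or has stayed above $x$ at every step. With $g(s,T)$ the number of good times in $[s,T)$,
$$\mathbb P(Y_s\ne x\mid Y_T=z)\le\sum_{t\ge s}\xi_t+(1-c')^{g(s,T)}. \tag{9}$$
By the Markov property, the right side also bounds the total variation distance between the laws of $Y_0$ given $Y_T=z$ and given $Y_s=x$.

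Let $T\to\infty$ and then $s\to\infty$. The laws of $Y_0$ given $Y_T=z$ form a Cauchy sequence, with the same limit $\pi(p)$ for all $z\succeq x$. Since $p_T(\prec x)\to0$, also $\pi^T(p)\to\pi(p)$.

### B.2 Strict ascent

The definition of $\pi$ and (9) give
$$\pi(p_t)=\pi(p_{t+1})K_t,\qquad \pi(p_s)(x)\ge1-\sum_{t\ge s}\xi_t .$$
Hence $L(p_s)\to f(x)$. Since $K_t(x,x)>0$ for every $t$, we also have $\pi(p_1)(x)>0$.

The number $(K_0f)(z)$ is the expected average utility of the parents of an accepted child $z$, so it is at most $f(z)$. The inequality is strict at $z=x$: the sequence $x$ has a worse neighbor, and crossing the two produces $x$ with positive probability. Therefore
$$L(p_1)-L(p)=\langle\pi(p_1),f-K_0f\rangle>0 .$$

### B.3 Continuity

For nonzero $w\ge0$, let $G_T(w)=2^{-T}\log|Q^T(w)|$. By (1), the differences $G_{T+1}-G_T$ are uniformly $O(2^{-T})$. So $G_T$ converges uniformly to a continuous function $G$, and
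$$G(\lambda w)=G(w)+\log\lambda,\qquad G(Q(w))=2G(w).$$
The polynomial $|Q^T(w)|$ has nonnegative coefficients. Thus $G_T$ and $G$ are convex functions of $\log w$ on the positive orthant.

Let $G'(q;v)$ be the right derivative of $G(qe^{\beta v})$ at $\beta=0$, with products taken coordinatewise. Differentiating $Q$ gives
$$Q(qe^{\beta v})=Q(q)\exp(2\beta K_qv+o(\beta)). \tag{10}$$
Finite convex functions are locally Lipschitz, so $G'(q;v)=G'(\Phi(q);K_qv)$.

Put $v_T(z)=\mathbb E[v(Y_0)\mid Y_T=z]$. Iteration and convexity give
$$G'(p;v)=G'(p_T;v_T)\le G(p_Te^{v_T})-G(p_T).$$
The vectors $v_T$ are bounded, and $v_T(z)\to\langle\pi(p),v\rangle$ for $z\succeq x$. Hence $|p_Te^{v_T}-e^{\langle\pi(p),v\rangle}p_T|\to0$. Uniform continuity of $G$ on compact sets yields
$$G'(p;v)\le\langle\pi(p),v\rangle .$$

Apply this also to $-v$. Since $G'(p;v)+G'(p;-v)\ge0$, equality holds. A finite convex function whose directional derivative is linear at every point is continuously differentiable [13, Theorem 25.2 and Corollary 25.5.1]. Its gradient here is $\pi$, which is therefore continuous.

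### B.4 The entropy bound

The inequality $F(p_T)\ge\langle\pi^T,f\rangle$ follows from $K_tf\le f$.

By (10), the gradient of $G_T$ in logarithmic coordinates at $p$ is $\pi^T$, which has full support. Convexity gives
$$\mathrm{KL}(\pi^T\|p)=\langle\pi^T,\log\pi^T-\log p\rangle\le G_T(\pi^T)-G_T(p).$$
By homogeneity,
$$G_T(p)=\sum_{t<T}2^{-t-1}\log(\rho_t/\tau).$$
The same formula holds for the library $\pi^T$, whose acceptance rates are at most $1$. Subtracting proves part (c). ∎

## C Proof of Theorem 3

Here $\tau=1$ and $\kappa=2n$. For $q,\bar q\in\Delta$ we have $|Q(q)-Q(\bar q)|\le2|q-\bar q|$, and therefore
$$|\Phi(q)-\Phi(\bar q)|\le\frac{4|q-\bar q|}{|Q(\bar q)|}. \tag{11}$$

### C.1 The landscape

Let $g_0=\mathbf 0,g_1,\dots$ be a Gray code on $\{0,1\}^{d/2}$, so that consecutive terms differ at one site. Define a ridge $x_0,\dots,x_m$, with $m=2^{d/2+1}-2$, by
$$x_{2i}=(g_i,g_i),\qquad x_{2i+1}=(g_{i+1},g_i).$$
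It has two properties.

- **(R1)** Two ridge points are neighbors only if they are consecutive. Indeed, indices of equal parity give even distance, and $|x_{2i+1}-x_{2l}|=|g_{i+1}-g_l|+|g_i-g_l|$ equals $1$ only for $l\in\{i,i+1\}$.
- **(R2)** A subcube of dimension $D$ contains at most $2^{1+D/2}$ ridge points. Indeed, one half of the sequence has at most $D/2$ free sites, and either half determines a ridge point up to two choices.

Set $f(x_j)=j+1$. Give the other sequences distinct values in $(-1,0)$, with larger values for sequences with fewer ones. Every sequence except $x_m$ has a fitter neighbor, so $f$ is single-peaked.

### C.2 One generation near the ridge

Fix $j<m$. Put $\omega_y=40^{\min\{|y-x_j|,6\}}$ and $W=40^6$, and define
$$a(q)=q(x_{j+1}),\qquad b(q)=\sum_{y\ne x_j,x_{j+1}}\omega_yq(y),\qquad \psi(a)=\frac{a}{1-a+a^2}.$$
Write $a',b'$ for the values of these functions at $\Phi(q)$.

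**Lemma 5.** *We always have $|a'-\psi(a)|\le11b$ and $b'\le11Wb$. For an absolute constant $\sigma>0$, we have $b'\le0.6\,b$ whenever $a+b\le\sigma$.*

*Proof.* Let $\bar q=(1-a)\delta_{x_j}+a\delta_{x_{j+1}}$. Then $|q-\bar q|\le2b$, and $Q(\bar q)=(1-a)^2\delta_{x_j}+a\delta_{x_{j+1}}$ has mass at least $3/4$. The first two bounds follow from (11).

For the third, let $y\ne x_j,x_{j+1}$ and $D=|y-x_j|$. We claim that
$$2\sum_{z\ne x_j,x_{j+1}}B(z\mid x_j,y)\,\omega_z\le0.55\,\omega_y .$$

- If $D=1$, then $y\prec x_j$ by (R1), and the sum is zero.
- If $2\le D\le6$, the child $y$ contributes at most $\omega_y/2$. The other children are closer to $x_j$, and together contribute at most $2\omega_y/40$.
- If $D>6$, we use that the parents' average utility is positive, so only ridge points are accepted. By (R2), they contribute at most $2^{2-D/2}\omega_y\le\omega_y/2$.

Pairs within $\{x_j,x_{j+1}\}$ contribute nothing to $b'$. The remaining pairs that do not involve $x_j$ have total probability at most $2b(a+b)$. Hence
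$$b'\le\frac{0.55\,b+2Wb(a+b)}{(1-a-b)^2},$$
which is at most $0.6\,b$ for small $a+b$. ∎

### C.3 Proof of part (a)

Let $\ell=\log^*M$. We may assume $\ell<m$, since otherwise the claim is trivial. Put $\zeta=M^{-1/3}$ and $\epsilon_0=2\alpha$. The constants below are absolute and do not depend on $\alpha$. We take $\alpha$ sufficiently small and then $M_0$ sufficiently large.

Let $\mathcal E$ be the event that $\hat p_0(x_0)\ge1-\epsilon_0$ and that, for all $j\le\ell$ and $t<M$, both $a$ and $b$ differ by at most $\zeta$ between $\hat p_{t+1}$ and $\Phi(\hat p_t)$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le1/(2M)$. The next three paragraphs take place on $\mathcal E$, within the first $M$ generations.

**Waiting.** Suppose stage $j$ starts from a population with mass at least $1-\epsilon$ at $x_j$, where $M^{-1/6}\le\epsilon\le\epsilon_0$. Its waiting phase lasts until $a+b>\sigma$. Count time $i$ from the start of the stage. Up to and including the exit time, Lemma 5 and $\psi(a)\le a+a^2$ give
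$$b_i\le0.6^iW\epsilon+3\zeta,\qquad a_i\le C_1\epsilon+\sum_{l<i}(a_l^2+34\zeta),$$
where $C_1=1+28W$. Since $\zeta\le\epsilon^2$, induction gives $a_i\le2C_1\epsilon$ for $i\le\nu/\epsilon$, where $\nu=C_1/(4C_1^2+34)$. So the waiting phase lasts more than $\nu/\epsilon$ generations. If it ends, then at that time
$$b\le\beta:=e^{-\nu/(2\epsilon)}+3\zeta,\qquad a\ge\sigma/2 .$$

**Takeover.** The map $\psi$ is increasing and Lipschitz on $[0,1]$. By Lemma 5, after $i$ further generations,
$$a\ge\psi^i(\sigma/2)-C_2^i\beta$$
for an absolute $C_2\ge2$. We have $\psi(a)>a$ on $(0,1)$ and $1-\psi(a)\le\frac43(1-a)^2$. Hence $1-\psi^i(\sigma/2)\le C_32^{-i}$.

Take $i=\lfloor\log(1/\beta)/\log(2C_2)\rfloor$, which is at most $\log M$. Then
$$1-a\le2(C_3+1)\beta^{\log2/\log(2C_2)}\le\max\{e^{-c/\epsilon},M^{-c}\}$$
for an absolute $c\in(0,1/6]$. Stage $j+1$ therefore starts with
$$\epsilon_{j+1}=\max\{e^{-c/\epsilon_j},M^{-c}\}.$$

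**A long wait must occur.** In the variable $y=c/(2\epsilon)$, the map $\epsilon\mapsto e^{-c/\epsilon}$ becomes $y\mapsto\frac c2e^{2y}$. This is at least $2^y$ for large $y$. So the sequence $\epsilon_j$ is nonincreasing, and $\epsilon_\ell=M^{-c}$. If stage $\ell$ is reached, it waits at least $R=\lceil10\log M\rceil$ generations, because $\nu M^c>R$. Consequently some stage $j\le\ell$ waits at least $R$ generations. The first such stage starts by time $\ell(R+\log M)\le M-R$, so the whole argument stays within the horizon of $\mathcal E$.

**Extinction.** We now argue without conditioning on $\mathcal E$. Fix $j\le\ell$ and $s\le M-R$. Let $A_{j,s}$ be the event that $a+b\le\sigma$ at times $s,\dots,s+R-1$. Since $b$ is linear, Lemma 5 gives
$$\mathbb E\left[b(\hat p_{s+R})\mathbf 1_{A_{j,s}}\right]\le0.6^R\le M^{-5}.$$
A positive value of $b$ is at least $1/M$, and there are at most $M^2$ pairs $(j,s)$. So with probability at least $1-M^{-2}$, every event $A_{j,s}$ that occurs is followed by $b(\hat p_{s+R})=0$.

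On $\mathcal E$, some $A_{j,s}$ occurs. Once $b=0$, the population stays in $\{x_j,x_{j+1}\}$ forever, and its utilities are at most $\ell+2$. The total failure probability is at most $1/M$. ∎

### C.4 Proof of part (b)

We use the notation of Appendix A.

**Eliminating one sequence.** Suppose $1\le j<n$ and $\Gamma_{j-1}(p_T)\le1/4$, where $T\ge\kappa/\min_xp(x)$. We show that $\Gamma_j\le1/4$ from time $2^{2^{2^T}}$ onward.

Lemma 1 gives
$$\sum_{t\ge2T}\Gamma_{j-1}(p_t)\le2\cdot4^{-2^\kappa}.$$
By (5) and Lemma 1, it suffices to find a time $t\ge2T$ with $p_t(z_j)\le1/(16\kappa)$.

From time $2T$ until this happens, use ratio coordinates at $z_j$. They are at most $16\kappa$. By (3), $\eta_t\le256\kappa^2\Gamma_{j-1}(p_t)$, so the factors $1+\eta_t$ have product at most $2$.

The sequence $z_j$ has a fitter neighbor $y$. By (1),
$$r_{2T}(y)\ge p(y)^{4^T}\ge T^{-4^T}.$$
Inequality (4) now shows that the required time is at most
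$$2T+1+64\,T^{1+2\cdot4^T}\le2^{2^{2^T}}.$$

Start from time $\mathrm{tow}(h)$ and apply this argument $n-1$ times. For $T=\mathrm{tow}(h+3n-3)$, we obtain $\Gamma_{n-1}(p_T)\le1/4$, and hence $c_{n-1}(p_{2T})\le4^{-2^T}$.

**Following the trajectory.** By (1) and (11), $\Phi$ is $2\kappa$-Lipschitz. Each sampling step has expected $\ell_1$ error at most $\sqrt{n/M}$. Therefore
$$\mathbb E\,c_{n-1}(\hat p_{2T})\le4^{-2^T}+(2\kappa)^{2T+2}M^{-1/2}.$$

**Fixation.** Let $U=\sum_{j=1}^{n-1}(4\kappa)^{n-1-j}c_j$. By (6),
$$U(\Phi(q))\le\kappa U(q)^2+U(q)/4,$$
which is at most $U(q)/2$ when $U(q)\le1/(4\kappa)$.

Run $U(\hat p_t)$ from time $2T$, and stop it when it exceeds $1/(4\kappa)$. Since $U$ is linear, this is a nonnegative supermartingale. If it is never stopped, it almost surely reaches $0$, because its expectation halves at each step and its positive values are at least $1/M$. By the maximal inequality, the failure probability is at most
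$$4\kappa\,\mathbb E\,U(\hat p_{2T})\le(4\kappa)^n\left(4^{-2^T}+(2\kappa)^{2T+2}M^{-1/2}\right).$$
We have $T\ge\max\{\kappa,16\}$ and $M\ge2^{2^{2^T}}$, so this is less than $0.01$. ∎
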